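# A SHORT PROOF OF CONSISTENCY OF ADAPTIVE MAXIMUM–LIKELIHOOD–LIKE ESTIMATION IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

A short elementary proof is given of Víšek's theorem that the maximizer of a trimmed kernel estimate of the likelihood is consistent in a linear model with a bounded, asymptotically nonsingular design. Only a part of the original assumptions is used. A supplement shows that the assumed boundedness of the estimator follows from the other original assumptions.

## 1. INTRODUCTION

This paper returns to Theorem 1 of Víšek [7]. The estimator studied there is obtained by estimating the error density from preliminary residuals and maximizing the resulting trimmed likelihood. Its consistency is derived in [7] from a long chain of uniform approximations of the log-likelihood, followed by a comparison of Kullback–Leibler divergences.

Related estimators were studied later in [3], [6], [8] and [9]. The consistency proof in [3], for instance, also replaces the estimated density by the true one. It then applies a uniform law of large numbers, assuming an integrable log-density and a dominated score. We know of no other proof of the theorem of [7] under its own conditions.

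The present proof does not look for a limit of the log-likelihood. We bound the square root of the estimated likelihood ratio from above by a product of *independent* variables. One Lipschitz estimate removes the preliminary estimator and allows the maximizer to be rounded to a grid. The random trimming is absorbed by adding an indicator to each factor. The product has an exponentially small mean and the grid has polynomially many points, so Markov's inequality ends the proof.

The combination of square roots of likelihood ratios, Markov's inequality and a finite net is classical, see [5], [4] and [1]. So is the inequality between total variation and Hellinger distance in Lemma 2. A termwise comparison of kernel sums, by Taylor expansion, already occurs in [7]. What is added here is the direct reduction of the trimmed, estimated likelihood to the classical argument. No result of the cited papers is used in the proofs.

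## 2. NOTATIONS

Let $\mathcal R$ be the real line, $\|\cdot\|$ the Euclidean norm and $I\{\cdot\}$ the indicator. In the model

$$Y=X\beta^0+e$$

the parameter $\beta^0\in\mathcal R^p$ is fixed, the matrix $X$ has nonrandom rows $X_1^{\mathrm T},\dots,X_n^{\mathrm T}$, and the errors $e_1,\dots,e_n$ are i.i.d. with density $g$. The residuals are

$$e_j(\beta)=Y_j-X_j^{\mathrm T}\beta=e_j-X_j^{\mathrm T}(\beta-\beta^0).$$

For a preliminary estimator $\tilde\beta^n$ put $\tilde e_j=e_j(\tilde\beta^n)$. Given a kernel $w$ and bandwidths $c_n\downarrow0$, define

$$\tilde g_n(y)=\frac1{nc_n}\sum_{i=1}^n w\Big(\frac{y-\tilde e_i}{c_n}\Big),\qquad g_n^0(y)=\frac1{nc_n}\sum_{i=1}^n w\Big(\frac{y-e_i}{c_n}\Big).$$

These are the functions $g_n(y,Y,\tilde\beta^n)$ and $g_n(y,Y,\beta^0)$ of [7].

## 3. ASSUMPTIONS

The letters correspond to those of [7], and a prime marks a weakened condition.

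**Condition A′.** The kernel $w$ is positive and differentiable, and $|w'|\le K_2w$ for a constant $K_2$. Further, $nc_n\to\infty$ and $\|\tilde\beta^n-\beta^0\|=o_p(c_n)$.

**Condition C′.** There is $K>0$ such that $\|X_j\|\le K$ for all $j$. There are positive numbers $d_n\to0$ and $a_n\to\infty$ such that

$$g(y)>d_n^{1/2}\ \text{ for } |y|<a_n,\qquad P\Big(\sup_{y\in\mathcal R}|g_n^0(y)-g(y)|>\tfrac12d_n\Big)\to0. \tag{1}$$

**Condition D.** For some $K_6>0$ the estimator of Section 4 satisfies $P(\|\hat\beta^n\|>K_6)\to0$.

**Condition E.** There is $\lambda>0$ such that, for all large $n$, we have $\|Xu\|^2\ge\lambda n\|u\|^2$ for every $u\in\mathcal R^p$.

**Remark 1.** Condition A of [7] contains the above requirements on $w$. It also asks that $nc_n^8\to\infty$ and $\|\tilde\beta^n-\beta^0\|=O_p(n^{-\delta})$ with $\delta>\frac14$, so it implies A′. Condition C′ is a part of Condition C of [7]. In particular, the second half of (1) is a hypothesis there, contained in the requirement $g\in G(\{d_n\}_{n=1}^\infty)$. Condition B of [7] will not be needed.

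**Remark 2.** The assumption on the rank of the design is tacit in the statement of Theorem 1 of [7]. The proof there applies Lemma 2 of that paper to $X$, which requires $n^{-1}X^{\mathrm T}X$ to converge to a nonsingular matrix. This implies Condition E. Some such assumption is necessary: for $X=0$, any constant different from $\beta^0$ is a bounded and inconsistent maximizer. The first assertion of our Theorem 1 holds without it.

## 4. DEFINITION OF ESTIMATOR

**Definition 1.** Put $J=\{j\le n:\ |\tilde e_j|<\frac12a_n\}$. The estimator $\hat\beta^n$ is any measurably chosen maximizer over $\mathcal R^p$ of

$$L_n(\beta)=\prod_{j\in J}\tilde g_n\big(e_j(\beta)\big).$$

**Remark 3.** In the notation of [7], $\log L_n(\beta)=\sum_j b_n(\tilde e_j)\log\tilde g_n(e_j(\beta))$ with $b_n(\tilde e_j)=I\{j\in J\}$. This is the criterion used in the estimating equations and in the proof of [7], although Definition 2 there prints $b_n(\tilde e_j)$ as a factor instead of an exponent. Of the maximizing property we use only $L_n(\hat\beta^n)\ge L_n(\beta^0)$.

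## 5. PRELIMINARIES

Conditions A′ and C′ are assumed from now on. By (1), $g$ is bounded away from zero on every bounded interval.

**Lemma 1.** We have

$$S_n:=\sup\big\{|\log\tilde g_n(z)-\log g(y)|:\ |y|<a_n,\ |z-y|\le K/n\big\}=o_p(1).$$

Proof. The function $\log w$ is Lipschitz with constant $K_2$, and $|\tilde e_i-e_i|\le K\|\tilde\beta^n-\beta^0\|$. If $|z-y|\le K/n$, the ratio of the $i$th summands of $\tilde g_n(z)$ and $g_n^0(y)$ therefore lies between $\exp(-\Delta_n)$ and $\exp(\Delta_n)$, where

$$\Delta_n=K_2Kc_n^{-1}\big(n^{-1}+\|\tilde\beta^n-\beta^0\|\big)=o_p(1).$$

The summands are positive, so the ratio of the sums obeys the same bounds:

$$|\log\tilde g_n(z)-\log g_n^0(y)|\le\Delta_n\qquad\text{whenever } |z-y|\le K/n. \tag{2}$$

By (1), with probability tending to one, $|g_n^0(y)/g(y)-1|\le\frac12d_n^{1/2}$ for all $|y|<a_n$. Since $d_n\to0$, the lemma follows. □

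**Lemma 2.** For every $T>0$ there is $\kappa>0$ such that for all $t\in\mathcal R$

$$\rho(t):=\mathsf E\sqrt{\frac{g(e_1-t)}{g(e_1)}}\le1-\kappa\min\{t^2,T^2\}.$$

Proof. Put $g_t(y)=g(y-t)$ and $m=\inf_{|y|\le T}g(y)>0$. The Cauchy–Schwarz inequality gives $\rho(t)=\int\sqrt{gg_t}\le1$ and

$$m\min\{|t|,T\}\le\Big|\int_{-\infty}^0(g-g_t)\Big|\le\int\big|\sqrt g-\sqrt{g_t}\big|\big(\sqrt g+\sqrt{g_t}\big)\le2\sqrt{2-2\rho(t)}.$$

Take $\kappa=m^2/8$. □

## 6. CONSISTENCY

By Remarks 1 and 2, the following result contains Theorem 1 of [7].

**Theorem 1.** Under Conditions A′, C′ and D we have $n^{-1}\|X(\hat\beta^n-\beta^0)\|^2\to0$ in probability. Hence, if Condition E also holds, $\hat\beta^n\to\beta^0$ in probability.

Proof. Fix $\varepsilon>0$. Put $\hat u=\hat\beta^n-\beta^0$, $r=K_6+\|\beta^0\|$ and

$$U_n=\{u\in\mathcal R^p:\ \|u\|\le r,\ \|Xu\|^2\ge n\varepsilon\}.$$

By Condition D it suffices to show that $P(\hat u\in U_n)\to0$. Take $\kappa$ from Lemma 2 for $T=Kr$, and put $\eta=\kappa\varepsilon/2$. Divide $\mathcal R^p$ into congruent cubes of diameter $1/n$ and choose one point of $U_n$ in each cube that meets $U_n$. This gives a nonrandom set $\Gamma_n\subset U_n$ of $O(n^p)$ points.

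For $u\in\Gamma_n$ define

$$Z_n(u)=\prod_{j=1}^n\left(\sqrt{\frac{g(e_j-X_j^{\mathrm T}u)}{g(e_j)}}+I_j\right),\qquad I_j=I\big\{|e_j|\ge\tfrac12a_n-1\big\}.$$

The factors are independent, $|X_j^{\mathrm T}u|\le T$, and $q_n:=\mathsf EI_j\to0$. Lemma 2 and $1+x\le\exp x$ give

$$\mathsf EZ_n(u)\le\prod_{j=1}^n\big(1-\kappa(X_j^{\mathrm T}u)^2+q_n\big)\le\exp(-2n\eta+nq_n). \tag{3}$$

Let $\Omega_n$ be the event that $S_n\le\eta$ and $\max_j|\tilde e_j-e_j|\le1$. By Lemma 1 and the consistency of $\tilde\beta^n$, we have $P(\Omega_n)\to1$. Once $a_n\ge2T+2$, we have on $\Omega_n$

$$|e_j|<a_n-T\ \text{ for } j\in J,\qquad I_j=1\ \text{ for } j\notin J. \tag{4}$$

Suppose that $\Omega_n$ occurs and $\hat u\in U_n$. Choose $u\in\Gamma_n$ with $\|u-\hat u\|\le1/n$. Then

$$1\le\prod_{j\in J}\sqrt{\frac{\tilde g_n(e_j-X_j^{\mathrm T}\hat u)}{\tilde g_n(e_j)}}\le\exp(n\eta)\prod_{j\in J}\sqrt{\frac{g(e_j-X_j^{\mathrm T}u)}{g(e_j)}}\le\exp(n\eta)\,Z_n(u). \tag{5}$$

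The first inequality is $L_n(\hat\beta^n)\ge L_n(\beta^0)$. The second applies $S_n\le\eta$ to each numerator and denominator. This is allowed because $e_j$ and $e_j-X_j^{\mathrm T}u$ lie in $(-a_n,a_n)$ by (4), and $|X_j^{\mathrm T}(\hat u-u)|\le K/n$. The third holds because, by (4), the factors of $Z_n(u)$ with $j\notin J$ are at least one.

Now (5), Markov's inequality and (3) yield

$$P(\hat u\in U_n)\le P(\Omega_n^c)+\sum_{u\in\Gamma_n}\exp(n\eta)\,\mathsf EZ_n(u)\le P(\Omega_n^c)+O(n^p)\exp\big(-n(\eta-q_n)\big)\to0.\qquad\square$$

## 7. CONSISTENCY WITHOUT CONDITION D

The proof of the theorem of [7] is now complete. Condition D is hard to verify, so we add that the same argument can dispense with it. The two extra hypotheses below are both available in [7]. Unimodality is part of Condition A, and the bound on $a_n$ follows from the requirement $nc_n^6a_n^{-2}\to\infty$ in Condition C.

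**Theorem 2.** Let Conditions A′, C′ and E hold. Let $g$ be nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and let $a_n\le n$ for large $n$. Then for every $\varepsilon>0$

$$P\big(L_n(\beta^0+u)\ge L_n(\beta^0)\ \text{ for some } u \text{ with } \|u\|\ge\varepsilon\big)\to0.$$

In particular, $\hat\beta^n$ is consistent and Condition D holds.

Proof. We round the numbers $X_j^{\mathrm T}u$ instead of $u$. Let $t_j$ be $X_j^{\mathrm T}u$ rounded down to a multiple of $K/n$, and let $s_j$ be the point of $[-n,n]$ nearest to $t_j$. Let $\Gamma_n$ now be the nonrandom set of vectors $s=(s_1,\dots,s_n)$ obtained from all $u$ with $\|u\|\ge\varepsilon$.

The vector $s$ is determined by the truth values of $N=O(n^3)$ fixed inequalities of the form $X_j^{\mathrm T}u\ge b$. We use the classical count of cells (cf. [2]). Let $f(N,p)$ be the largest number of cells into which $N$ linear inequalities divide $\mathcal R^p$. The cells are convex, so a new inequality splits only those that meet its boundary hyperplane. Thus

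$$f(N,p)\le f(N-1,p)+f(N-1,p-1),\qquad f(0,p)=f(N,0)=1.$$

Induction gives $f(N,p)\le(N+1)^p$, and so $\Gamma_n$ has $O(n^{3p})$ elements.

Take $\kappa$ from Lemma 2 for $T=K\varepsilon$, put $\eta=\kappa\lambda\varepsilon^2/2$, and let $n\ge T$ be large. For $\|u\|\ge\varepsilon$ the vector $v=\varepsilon u/\|u\|$ satisfies $|X_j^{\mathrm T}v|\le\min\{|X_j^{\mathrm T}u|,T\}$. Passing from $t=X_j^{\mathrm T}u$ to $t=s_j$ changes $\min\{t^2,T^2\}$ by at most $2TK/n$. Condition E applied to $v$ therefore gives

$$\sum_{j=1}^n\min\{s_j^2,T^2\}\ge\lambda n\varepsilon^2-2TK\qquad\text{for all } s\in\Gamma_n. \tag{6}$$

Define $\Omega_n$ as before, with the further requirements $\Delta_n\le\eta$ and $\sup|g_n^0-g|\le d_n$. Again $P(\Omega_n)\to1$, and (4) holds on $\Omega_n$. On this event let $j\in J$. Since $|e_j|<a_n\le n$, the point $s_j$ lies between $e_j$ and $t_j$. Hence (2) and unimodality give

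$$\tilde g_n(e_j-X_j^{\mathrm T}u)\le\exp(\eta)\big(g(e_j-t_j)+d_n\big)\le\exp(\eta)\big(g(e_j-s_j)+d_n\big).$$

Moreover $\tilde g_n(e_j)\ge\exp(-\eta)g(e_j)$ and $g(e_j)>d_n^{1/2}$. As in (5), the inequality $L_n(\beta^0+u)\ge L_n(\beta^0)$ then implies

$$1\le\exp(n\eta)\prod_{j=1}^n\left(\sqrt{\frac{g(e_j-s_j)}{g(e_j)}}+d_n^{1/4}+I_j\right).$$

By Lemma 2 and (6), for each $s\in\Gamma_n$ the mean of the right-hand side is at most

$$\exp\big(-n(\eta-d_n^{1/4}-q_n)+2\kappa TK\big).$$

Markov's inequality and summation over the $O(n^{3p})$ elements of $\Gamma_n$ finish the proof. □
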